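# The Price of Unbounded Losses in Distribution-Free Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that distribution-free generalization bounds for bounded losses extend to unbounded losses, for every hypothesis set and every non-negative loss, and we determine the cost of the extension. Suppose that, for each $B$, the hypotheses whose loss is bounded by $B$ have expected uniform deviation at most $B\rho$ on samples of size $m\ge\rho^{-2}$. When the range of the loss is replaced by its moment of order $\alpha$, the rate $\rho$ becomes $(\rho^2\log\frac1\rho)^{1-1/\alpha}$ for $1<\alpha<2$, $\rho\log\frac1\rho$ for $\alpha=2$, and $\rho\log^*\frac1\rho$ for $\alpha>2$, where $\log^*$ is the iterated logarithm. The bounds are two-sided and hold with high probability. All three rates are optimal, and the iterated logarithm is necessary even for sub-Gaussian losses.

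## 1. Introduction

A typical learning guarantee bounds the gap between expected and empirical loss by the range of the loss times a complexity term. In regression, in boosting and in importance weighting (Cortes et al., 2010), the range is often infinite or far larger than the typical loss. The losses need not have an integrable envelope either, since different hypotheses can be large in different places. What is often available is a bound on one moment of the loss of each hypothesis.

Vapnik (1998) and Cortes, Greenberg and Mohri (2013) showed that a moment suffices when the level sets of the losses form a VC class. Cortes et al. motivate their work by the view that boundedness is usually a technical convenience, unrelated to the statistical nature of the problem. This suggests a question about all learning problems. If a hypothesis set generalizes whenever its losses happen to be bounded, must it generalize when only a moment is bounded, and at what rate?

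This paper answers the question. Let $\rho\ge m^{-1/2}$ bound the worst-case expected deviation for bounded losses, in units of the range. Up to a constant depending on $\alpha$, the deviation in units of the $L_\alpha$ norm is then at most

$$
\Phi_\alpha(\rho)=
\begin{cases}
\big(\rho^2\log(e+1/\rho)\big)^{1-1/\alpha} & \text{if } 1<\alpha<2,\\
\rho\,\log(e+1/\rho) & \text{if } \alpha=2,\\
\rho\,\log^*(1/\rho) & \text{if } \alpha>2 .
\end{cases}
\tag{1}
$$

We assume nothing about level sets, covering numbers or the regularity of the loss. We do not even assume a bound for truncated losses. The assumption is just the bounded case of the conclusion, so it is also necessary. Each line of (1) is attained. In particular, there is a single learning problem whose rate is $O(1/\sqrt m)$ for bounded losses and $\Omega(\log^* m/\sqrt m)$ under a distribution that makes all its losses uniformly sub-Gaussian.

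The closest earlier results are as follows. If the level sets have VC-dimension $d$, then $\rho$ can be taken of order $\sqrt{d/m}$. The bounds of Cortes et al. (2013) are then of order $\rho\log(1/\rho)$ for $\alpha=2$ and $\rho\sqrt{\log(1/\rho)}$ for $\alpha>2$. Their rate for $\alpha=2$ is thus exactly the best rate valid for all families. Giné and Koltchinskii (2006) and Baraud (2016) give variance-dependent maximal inequalities for bounded classes with VC level sets. None of these bounds applies to infinite-dimensional kernel classes, whose level sets generally have infinite VC-dimension.

Cortes, Mohri and Suresh (2021) treat general families by introducing a margin. Their bounds for unbounded losses contain that margin as an additive term, together with $\ell_\infty$ covering numbers or a peeling-based complexity. The passage to the worst-case Rademacher complexity costs powers of $\log m$, as in Srebro et al. (2010). Eshima et al. (2026) prove one-sided concentration under a moment assumption. Their complexity term is the Rademacher complexity of the unbounded losses, which can be infinite under our assumptions. Mendelson (2015) handles heavy tails for the squared loss under a small-ball condition. We know of no earlier reduction from unbounded to bounded losses for arbitrary families.

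Our proofs use several existing ideas: the hard-core construction of containers of Campos and Samotij (2024), the disambiguation of partial concepts of Alon et al. (2021), random coordinate projections as in Mendelson and Vershynin (2003), and offset symmetrization (Liang et al., 2015). We use the first two to locate the sample points where a loss is large. This costs powers of the logarithm of the sample size. We therefore do it on a separate subsample for each link of a chaining argument, and only $O(\log^* m)$ links are needed.

Section 2 fixes the notation. Section 3 bounds the contribution of a single scale of the loss. Section 4 derives the generalization bounds and their consequences. Section 5 proves the lower bounds, first for $1<\alpha\le2$ and then for $\alpha>2$.

## 2. Preliminaries

Let $H$ be a hypothesis set and $L\colon H\times\mathcal Z\to[0,\infty)$ a loss function. Given a distribution $D$ on $\mathcal Z$ and a sample $S\sim D^m$, we write $\mathcal L(h)$ and $\widehat{\mathcal L}_S(h)$ for the expected and empirical values of $L(h,z)$, and $\mathcal L_\alpha(h)$ and $\widehat{\mathcal L}_\alpha(h)$ for those of $L(h,z)^\alpha$. Suprema over $H$ are assumed measurable. For $1<\alpha\le\infty$, define

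$$
\Delta_\alpha(m)=\sup_{D,\;B>0}\ \frac1B\ \mathbb E_{S\sim D^m}\Big[\sup_{h\colon \|L(h,\cdot)\|_{L_\alpha(D)}\le B}\ \mathcal L(h)-\widehat{\mathcal L}_S(h)\Big],
$$

where pairs $(D,B)$ with no admissible $h$ are omitted. For $\alpha=\infty$ we take only finitely supported $D$, which weakens the assumption of our upper bounds. Clearly $\Delta_\infty(m)\le\Delta_\alpha(m)\le1$.

The letters $C,c$ denote positive absolute constants, and $C_\alpha,c_\alpha$ depend only on $\alpha$. Their values may change from line to line. We put $\ell(x)=\log(e+x)$. A set of size $n$ has at most $\exp(2k\ell(n/k))$ subsets of size at most $k$. With $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$, we let $\log^*x=\min\{j\ge1\colon\tau_j\ge x\}$.

The variables $\sigma_i$ are independent uniform signs, and $\gamma$ is a standard Gaussian vector. The width of a bounded set $V\subset\mathbb R^n$ is $w(V)=\mathbb E\sup_{v\in V}\langle\gamma,v\rangle$, with $w(\emptyset)=0$. We write $\|v\|$ for the Euclidean norm and $v_I$ for the restriction of $v$ to $I\subset[n]$. Real functions act on vectors coordinatewise. We need four standard facts; see Ledoux and Talagrand (1991) for the first three.

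**(G1)** *Sudakov–Fernique.* If $\phi$ is 1-Lipschitz, then $w(\phi(V))\le w(V)$. If $V$ is finite, $A$ is linear and $\|u-v\|^2\le\|Au-Av\|^2+\eta^2$ on $V$, then $w(V)\le w(AV)+\eta\sqrt{\log|V|}$. The second form follows by adding an independent $N(0,\eta^2/2)$ variable to each $\langle\gamma,Av\rangle$.

**(G2)** *Sudakov.* If the points of $V$ are at mutual distance at least $r$, then $r\sqrt{\log|V|}\le Cw(V)$.

**(G3)** *Concentration.* The variable $\sup_V\langle\gamma,v\rangle$ is sub-Gaussian around its mean with parameter $\sup_V\|v\|$. Hence, if $V_1,\dots,V_N$ lie in one ball of radius $r$, then $w(\bigcup_jV_j)\le\max_jw(V_j)+r\sqrt{2\log N}$.

**(G4)** For any family of pairs $(u,b)$ with $u$ in a bounded set and $b\ge0$,
$$
\log\mathbb E\exp\sup\big[\langle\gamma,u\rangle-b-\|u\|^2/2\big]\le\mathbb E\sup\big[\langle\gamma,u\rangle-b\big].
$$
This follows from the inequality $\mathbb E\exp\inf_y[F(y)+\|\gamma-y\|^2/2]\le\exp\mathbb EF(\gamma)$ of Bobkov and Götze (1999), applied to $F(y)=\sup[\langle y,u\rangle-b]$.

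## 3. Bounds for a single scale of the loss

For $d\ge1$, call a set $T\subset[0,\infty)^n$ *$d$-regular* if, for all $I\subset[n]$ and $B>0$,

$$
w\big(\{f_I\colon f\in T,\ \max_{i\in I}f_i\le B\}\big)\le B\sqrt{d|I|}.
\tag{2}
$$

This property is preserved by coordinate projections and by dilations of $T$. Our assumption enters only through the following lemma.

**Lemma 1.** *Let $\rho\ge\max\{\Delta_\infty(m),m^{-1/2}\}$. For any $z_1,\dots,z_m$, the set $T=\{(L(h,z_i))_{i\le m}\colon h\in H\}$ is $256m\rho^2$-regular.*

*Proof.* Let $V$ be the set in (2), assumed non-empty, and put $\mu=m/|I|\ge1$. Draw $m$ indices uniformly from $I$ and let $N_i$ count the occurrences of $i$. The definition of $\Delta_\infty$ gives
$$\mathbb E\sup_{f\in V}\sum_{i\in I}(\mu-N_i)f_i\le Bm\rho.$$
Replacing the number of draws by a Poisson variable of mean $m$ changes the left side by at most $B\sqrt m\le Bm\rho$. The variables $\xi_i=\mu-N_i$ are then independent and centered, with $\mathbb E\xi_i^2=\mu$ and $\mathbb E\xi_i^4\le4\mu^2$. By Hölder's inequality, $\mathbb E|\xi_i|\ge\sqrt\mu/2$.

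Let $\sigma_i$ be the sign of $\xi_i-\operatorname{med}\xi_i$, with ties randomized to make $\sigma_i$ uniform. Then $\mathbb E[\xi_i\mid\sigma_i]=a\sigma_i$, where $a=\mathbb E|\xi_i-\operatorname{med}\xi_i|\ge\frac12\mathbb E|\xi_i|$. Jensen's inequality yields
$$\mathbb E\sup_{f\in V}\sum_{i\in I}\sigma_if_i\le8B\rho\sqrt{m|I|}.$$
The same argument applies to every subset of $I$. Writing $\gamma_i=\sigma_i\int_0^\infty1_{|\gamma_i|>u}\,du$ and conditioning on the $|\gamma_i|$, we obtain
$$
w(V)\le8B\rho\sqrt{m|I|}\int_0^\infty\sqrt{\Pr[|\gamma_1|>u]}\,du\le16B\rho\sqrt{m|I|}.\qquad\blacksquare
$$

Condition (2) says nothing about a vector with even one large coordinate in $I$. To use it, we must exclude the large coordinates exactly.

Consider a family of pairs $(A,A')$ with $A\subset A'\subset[n]$. It *cuts out* $R\subset J$ from $J$ if some pair satisfies $A\cap J=A'\cap J=R$. It *shatters* $J$ if it cuts out every subset of $J$. Its *dimension* is the largest size of a shattered set.

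The next lemma covers the sets $A$ by a small number of small sets. The selection procedure follows Campos and Samotij (2024). The additional ingredient is estimate (3).

**Lemma 2.** *Let a family of pairs have dimension at most $\nu$, where $\nu\ge1$, and suppose $|A'|\le s$ for every pair. Let $\Lambda\ge\nu\ell(n/s)$. There are at most $\exp(C\Lambda\ell(s/\Lambda))$ sets, each of size at most $51s$, such that every $A$ is contained in one of them.*

*Proof.* Let $\mathcal K$ consist of all subsets of the sets $A$. For $F\in\mathcal K$ and $\lambda>0$, put
$$Q_F(\lambda)=\sum_{J\colon J\cap F=\emptyset,\ J\cup F\in\mathcal K}\lambda^{|J|}.$$
Draw $J$ from this sum with probability $\lambda^{|J|}/Q_F(\lambda)$. We claim that

$$
\mathbb E|J|\le10\nu+15\lambda s.
\tag{3}
$$

For every $R\in\mathcal K$, fix a pair with $A_R\supset R$. Let $R$ be a uniformly random subset of $J$, and put $Y=(J\setminus R)\cap A'_R$. Given $R$, the set $J\setminus R$ has probability proportional to $(\lambda/2)^{|J\setminus R|}$ on a family closed under taking subsets. It therefore contains any given point with probability at most $\lambda/2$. Thus $\mathbb E|Y|\le\lambda s/2$.

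Now fix $J$ with $|J|=j\ge10\nu$. The set $R$ is cut out from $J\setminus Y$. For a fixed $Y$, Sauer's lemma leaves at most $\sum_{i\le j/10}\binom ji\le2^{0.47j}$ possibilities for $R$. There are also at most $2^{0.47j}$ sets $Y$ of size at most $j/10$. Hence
$$\Pr\big[|Y|\le j/10\mid J\big]\le2^{-0.06j}<2/3,$$
so $\mathbb E[|Y|\mid J]\ge j/30$. This proves (3).

For $F=\emptyset$ we have $\mathbb E|J|=\lambda(\log Q_\emptyset)'(\lambda)$, and also $\mathbb E|J|\le\lambda n$. Fix $\lambda=\Lambda/s$. Integrating gives
$$
\log Q_\emptyset(\lambda)\le\int_0^\lambda\min\Big\{n,\frac{10\nu}u+15s\Big\}du\le\nu+10\nu\log_+\frac{\Lambda n}{\nu s}+15\Lambda\le36\Lambda.
$$
If $\lambda\ge1$, then $|\mathcal K|\le e^{36\Lambda}$ and the sets $A$ themselves suffice.

Suppose $\lambda<1$. Given $A$, start from $F=\emptyset$ and add any $x\in A\setminus F$ with $Q_{F\cup\{x\}}<Q_F/2$, as long as one exists. Since $Q_F\ge1$, the procedure stops with $|F|\le52\Lambda$. At that point $A$ is contained in
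$$
U(F)=F\cup\{x\notin F\colon F\cup\{x\}\in\mathcal K,\ Q_{F\cup\{x\}}\ge Q_F/2\}.
$$
Each $x\in U(F)\setminus F$ belongs to the random set $J$ with probability $\lambda Q_{F\cup\{x\}}/Q_F\ge\lambda/2$. By (3), $|U(F)|\le s+20\nu/\lambda+30s\le51s$.

Finally, each possible $F$ contributes at least $\lambda^{52\Lambda}$ to $Q_\emptyset$. There are therefore at most $e^{36\Lambda}(s/\Lambda)^{52\Lambda}$ of them. $\blacksquare$

For the next three results, $T\subset[0,\infty)^n$ is $d$-regular and $\phi$ is a 1-Lipschitz function vanishing outside $(2,8)$. In particular, $|\phi|\le3$. For $s>0$, let
$$T_s=\Big\{f\in T\colon\sum_if_i1_{f_i>1}\le s\Big\}.$$

**Lemma 3.** *For any $\Lambda\ge d\ell(n/s)$, the set $\phi(T_s)$ is a union of at most $\exp(C\Lambda\ell(s/\Lambda)^3)$ sets, each of width at most $C\sqrt{sd}$.*

*Proof.* For $u>0$, consider the pairs $(\{2u<f\le8u\},\{f>u\})$ with $f\in T_s$. Suppose they shatter $J$. The witnesses are bounded by $8u$ on $J$, and the witness for $\{i\in J\colon\gamma_i>0\}$ satisfies
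$$\sum_{i\in J}\gamma_i(f_i-3u/2)\ge\frac u2\sum_{i\in J}|\gamma_i|.$$
Taking expectations and using (2) gives $|J|\le128\pi d$. The dimension is therefore at most $Cd$ for every $u$.

Apply Lemma 2 with $u=1$ and $C\Lambda$ in place of $\Lambda$. For each $f\in T_s$, it provides a set $U\supset\{2<f\le8\}$ of size at most $51s$, chosen among $\exp(C\Lambda\ell(s/\Lambda))$ sets.

Let $k=\lceil\ell(s/d)\rceil$. For $0\le j<k$, apply Lemma 14 of the appendix inside $U$ with $u=8\cdot4^j$. This provides a set $W_j$, chosen among $\exp(Cd\ell(s/d)^2)$ sets, such that
$$
U\cap\{16\cdot4^j<f\le16\cdot4^{j+1}\}\subset W_j\subset\{f>8\}.
$$
The set $W_k=U\cap\{f>16\cdot4^k\}$ has at most $d$ elements, so there are at most $\exp(Cd\ell(s/d))$ choices for it.

Put $I=U\setminus\bigcup_{j\le k}W_j$. Then $\phi(f)$ is supported in $I$, and $f\le16$ on $I$. By (G1) and (2), the vectors $\phi(f)$ sharing the same $I$ form a set of width at most $16\sqrt{51sd}$.

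The logarithm of the number of sets $I$ is at most $C\Lambda\ell(s/\Lambda)+Cd\ell(s/d)^3$. Since $\ell(s/d)\le\ell(s/\Lambda)+\log(\Lambda/d)$, this is at most $C\Lambda\ell(s/\Lambda)^3$. $\blacksquare$

A direct union bound over these pieces would lose a power of $\log s$. For a finite subset of $\phi(T_s)$, we can first pass to a subsample on which $s$ is much smaller.

**Lemma 4.** *Let $\Lambda=d\ell(n/s)$, $0<r\le8$ and $y\ge1$. If $V\subset\phi(T_s)$ has diameter at most $r\sqrt s$ and $\log|V|\le y\Lambda$, then*
$$w(V)\le C\sqrt{sd}+Cr\sqrt{s\Lambda}\;\ell(y/r)^{3/2}.$$

*Proof.* Fix $v_0\in V$ and, for each $v\in V$, a preimage $f^v\in T_s$. Put $\eta^2=r^2s/y$ and $p=\min\{1,1440y\Lambda/\eta^2\}$. Let $I$ contain each index independently with probability $p$. Let $\mathcal E$ be the event that $|I|\le8pn$ and

$$
\|u-v\|^2\le\frac2p\|(u-v)_I\|^2+\eta^2\qquad\text{for all }u,v\in V.
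\tag{4}
$$

A pair can violate (4) only if $p<1$ and $\|u-v\|>\eta$. Since $(u_i-v_i)^2\le36$, Chernoff's bound shows that it does so with probability at most $e^{-p\eta^2/288}=e^{-5y\Lambda}$. A union bound and Markov's inequality give $\Pr[\mathcal E]\ge3/4$.

Let $G(I)$ be the set of $v\in V$ satisfying
$$
\|(v-v_0)_I\|^2\le8pr^2s\qquad\text{and}\qquad\sum_{i\in I}f^v_i1_{f_i^v>1}\le8ps.
$$
By Markov's inequality, each fixed $v$ has $\Pr[\mathcal E,\ v\in G(I)]\ge1/2$. Apply this to the maximizer of $\langle\gamma,v-v_0\rangle$ over $V$. It is independent of $I$ and the maximum is non-negative, so

$$
\tfrac12w(V)\le\mathbb E_I\big[1_{\mathcal E}\,w(G(I)\cup\{v_0\})\big]\le\mathbb E_I\big[1_{\mathcal E}\,w(G(I))\big]+2r\sqrt s.
\tag{5}
$$

On $\mathcal E$ we have $|I|/(8ps)\le n/s$. Lemma 3 thus applies to the projection of $T$ on $I$, with $8ps$ in place of $s$ and the same $\Lambda$. Together with (G3), it gives
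$$
w(\{v_I\colon v\in G(I)\})\le C\sqrt{psd}+Cr\sqrt{ps\Lambda}\;\ell(8ps/\Lambda)^{3/2}.
$$
By (4) and (G1), $w(G(I))$ is at most $\sqrt{2/p}$ times this quantity, plus $\eta\sqrt{y\Lambda}=r\sqrt{s\Lambda}$. Since $ps/\Lambda\le1440(y/r)^2$, the result follows from (5). $\blacksquare$

The cardinality of $V$ enters Lemma 4 only through its double logarithm. This allows a chain whose successive precisions grow exponentially fast.

**Theorem 5.** *For every $s>0$,*
$$w(\phi(T_s))\le C\sqrt{sd}\,\Big[\sqrt{\ell(n/s)}+\log^*(n/d)\Big].$$

*Proof.* Put $\Lambda=d\ell(n/s)$ and $r_k=2^{3-k}$. We first construct nested partitions $\mathcal A_k$ of $\phi(T_s)$ into cells of diameter at most $r_k\sqrt s$, with

$$
\log|\mathcal A_k|\le C(d4^k+\Lambda k^4).
\tag{6}
$$

Every vector in $\phi(T_s)$ has norm at most $3\sqrt s$, so $\mathcal A_0$ can be the trivial partition. In a cell of $\mathcal A_k$, take a maximal $(r_k\sqrt s/4)$-separated set $V$, and split the cell according to the nearest point of $V$. Put $y=\log|V|/\Lambda$. If $y\ge1$, then (G2) and Lemma 4 give
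$$y\le Cd4^k/\Lambda+Ck^3+C\ell(y)^3.$$
The last term is at most $y/2$ plus a constant. In all cases, therefore, $\log|V|\le C(d4^k+\Lambda(k+1)^3)$. Summing over $k$ proves (6).

Choose a point in each cell, and let $\pi_k(v)$ be the point chosen in the cell of $\mathcal A_k$ containing $v$. Let $k'=k+\lceil2^{k/2}\rceil$. Within one cell of $\mathcal A_k$, the points $\pi_{k'}(v)$ satisfy the assumptions of Lemma 4 with $r=r_k$ and $y=C4^{k'}$. For these values, $\ell(y/r)\le C2^{k/2}$. Combining the cells by (G3) and (6) yields

$$
w\big(\{\pi_{k'}(v)-\pi_k(v)\colon v\in\phi(T_s)\}\big)\le C\sqrt{sd}+C2^{-k}\big(2^{3k/4}+k^2\big)\sqrt{s\Lambda}.
\tag{7}
$$

Define $k_0=0$ and $k_{j+1}=k_j'$, and let $N$ be the first index with $4^{k_N}\ge n/d$. Once $k_j\ge8$, we have $k_{j+2}\ge2^{k_j}$. Thus $N\le C\log^*(n/d)$.

The sum of (7) over the $N$ links is at most $CN\sqrt{sd}+C\sqrt{s\Lambda}$. The remainders $v-\pi_{k_N}(v)$ have width at most $r_{k_N}\sqrt{sn}\le8\sqrt{sd}$, and $\pi_0$ is constant. $\blacksquare$

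We will use the theorem with the constraint defining $T_s$ replaced by a penalty.

**Corollary 6.** *Let $T\subset[0,\infty)^n$ be $d$-regular and let $a,t>0$. If $\phi$ is 1-Lipschitz and vanishes outside $(2t,8t)$, then*
$$
\mathbb E\sup_{f\in T}\sum_i\big[\gamma_i\phi(f_i)-af_i1_{f_i>t}\big]\le C\,\frac{td}a\Big[\ell(na^2/d)+\big(\log^*(n/d)\big)^2\Big].
$$

*Proof.* By dilation, assume $t=1$. Let $\kappa$ denote the bracket on the right, and put $s_j=2^jd\kappa/a^2$. Let $X_j$ be the positive part of $\sup_{f\in T_{s_j}}\langle\gamma,\phi(f)\rangle$. Theorem 5 and (G3) give $\mathbb EX_j^4\le C(\kappa ds_j)^2$.

The supremum in the statement is at most
$$X_0+\sum_{j\ge1}(X_j-as_j/2)_+\le X_0+\sum_{j\ge1}\frac{8X_j^4}{(as_j)^3}.$$
The term of index $j\ge0$ has expectation at most $C2^{-j}d\kappa/a$. $\blacksquare$

## 4. Generalization bounds for unbounded losses

### 4.1 Two-sided bounds

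Fix $1<\alpha<\infty$. For $0<\epsilon\le1$, define
$$
\Psi(x)=\min\{x,\epsilon x^\alpha\},\qquad g(x)=x-\Psi(x),\qquad M=\epsilon^{-1/(\alpha-1)}.
$$
On $[0,\infty)$, the function $g$ is $\alpha$-Lipschitz, satisfies $0\le g(x)\le x$, and vanishes for $x\ge M$. Let $c_0=\sqrt{\pi/2}$. The three cases of (1) arise when the scales of $g$ are summed.

**Proposition 7.** *Let $\rho\ge m^{-1/2}$ and $\Phi_\alpha(\rho)\le\epsilon\le1$. If $T\subset[0,\infty)^m$ is $256m\rho^2$-regular, then*
$$\mathbb E\sup_{f\in T}\sum_{i=1}^m\big[c_0\gamma_ig(f_i)-\tfrac12\Psi(f_i)\big]\le C_\alpha m\epsilon.$$

*Proof.* Let $t$ range over the numbers $2^k\le M$, $k\in\mathbb Z$. Let $\theta_t$ be the tent function that vanishes outside $(2t,8t)$ and equals one at $4t$. Then $g=\sum_tg\theta_t$, and each $g\theta_t$ is $(\alpha+4)$-Lipschitz.

Set $a_t=c_\alpha\epsilon\sqrt t$ for $t<1$, and $a_t=c_\alpha\epsilon t^{\alpha-1}$ for $1\le t\le M$. Note that $\epsilon x\le\epsilon+\Psi(x)$ and $\epsilon x\min\{x,M\}^{\alpha-1}=\Psi(x)$. Summing the geometric series, we can therefore choose $c_\alpha\le1$ so that
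$$\sum_ta_tx1_{x>t}\le\tfrac12(\epsilon+\Psi(x))\qquad\text{for all }x\ge0.$$
By Corollary 6, the expectation in the statement is at most

$$
\frac{m\epsilon}2+C_\alpha m\rho^2\sum_t\frac{t\,\kappa_t}{a_t},\qquad\kappa_t=\ell(a_t/\rho)+\big(\log^*(1/\rho)\big)^2.
\tag{8}
$$

For every $\alpha$, the assumptions imply $\rho\le1$ and $\epsilon\ge c_\alpha\rho\log^*(1/\rho)$. Hence $\kappa_t\le C_\alpha(\epsilon/\rho)^2(1+\log_+t)$. The terms with $t<1$ thus contribute at most $C_\alpha m\epsilon\sum_{t<1}\sqrt t\le C_\alpha m\epsilon$ to (8).

If $\alpha>2$, the other terms contribute at most $C_\alpha m\epsilon\sum_{t\ge1}t^{2-\alpha}(1+\log t)\le C_\alpha m\epsilon$.

If $\alpha\le2$, we use instead $a_t\le1$, which gives $\kappa_t\le C\ell(1/\rho)$. The terms with $t\ge1$ then contribute at most
$$C_\alpha m\,\frac{\rho^2\ell(1/\rho)}\epsilon\sum_{1\le t\le M}t^{2-\alpha}.$$
For $\alpha=2$, the sum is at most $C\ell(1/\rho)$, and $\rho^2\ell(1/\rho)^2\le\epsilon^2$. For $\alpha<2$, the sum is at most $C_\alpha M^{2-\alpha}=C_\alpha\epsilon M$, and $\rho^2\ell(1/\rho)\le\epsilon^{\alpha/(\alpha-1)}=\epsilon/M$. Both cases give $C_\alpha m\epsilon$. $\blacksquare$

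We can now prove the main theorem. As in Cortes et al. (2013), one side involves the true moment and the other the empirical moment.

**Theorem 8.** *Let $H$ be any hypothesis set and $L$ any non-negative loss. Let $1<\alpha<\infty$, $\delta\in(0,1)$ and $\rho\ge\max\{\Delta_\infty(m),m^{-1/2}\}$. Put*
$$
\epsilon=\Phi_\alpha(\rho)+\Big(\frac{\log(1/\delta)}m\Big)^{\beta},\qquad\beta=\min\Big\{\frac12,1-\frac1\alpha\Big\}.
$$
*For every distribution $D$ and every $B>0$, each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in H$:*
$$
\mathcal L(h)-\widehat{\mathcal L}_S(h)\le C_\alpha\epsilon\Big(B+\frac{\mathcal L_\alpha(h)}{B^{\alpha-1}}\Big),
\qquad
\widehat{\mathcal L}_S(h)-\mathcal L(h)\le C_\alpha\epsilon\Big(B+\frac{\widehat{\mathcal L}_\alpha(h)}{B^{\alpha-1}}\Big).
$$

*Proof.* Dividing $L$ by $B$ does not change $\Delta_\infty$, so assume $B=1$. We may assume $\epsilon\le1$, since $x\le1+x^\alpha$. We may also discard the hypotheses with $\mathcal L(h)=\infty$, for which both inequalities are trivial.

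Write $f=L(h,\cdot)$, and let $P$ and $\widehat P$ denote the true and empirical expectations. Define
$$X_\pm=\sup_h\big[\pm(P-\widehat P)g(f)-(P+\widehat P)\Psi(f)\big].$$
Since $g(f)=f-\Psi(f)$,

$$
X_+=\sup_h\big[(P-\widehat P)f-2P\Psi(f)\big],\qquad X_-=\sup_h\big[(\widehat P-P)f-2\widehat P\Psi(f)\big].
\tag{9}
$$

As $\Psi(x)\le\epsilon x^\alpha$, it suffices to show that each of $X_\pm$ is at most $C_\alpha\epsilon$ with probability at least $1-\delta$.

Let $\lambda=\frac12\epsilon^{1/\beta-1}$. Write $f_i=f(z_i)$, and let $f_i'$ be the values on an independent sample. Symmetrization, the Cauchy–Schwarz inequality and Jensen's inequality give, in that order,

$$
\begin{aligned}
\mathbb Ee^{\lambda mX_\pm/2}
&\le\mathbb E\exp\Big(\frac\lambda2\sup_h\sum_i\big[\sigma_i(g(f_i')-g(f_i))-\Psi(f_i')-\Psi(f_i)\big]\Big)\\
&\le\mathbb E\exp\Big(\lambda\sup_h\sum_i\big[\sigma_ig(f_i)-\Psi(f_i)\big]\Big)\\
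&\le\mathbb E\exp\Big(\lambda\sup_h\sum_i\big[c_0\gamma_ig(f_i)-\Psi(f_i)\big]\Big).
\end{aligned}
$$

We have $2\lambda g(x)^2\le\Psi(x)+\epsilon$. Only $x<M$ needs checking. If $\alpha\le2$, then $2\lambda x^2=x^2/M\le\epsilon x^\alpha$. If $\alpha>2$, then $2\lambda x^2=\epsilon x^2\le\epsilon(1+x^\alpha)$.

Condition on the sample, and put $u=(\lambda c_0g(f_i))_i$ and $b=\frac\lambda2\sum_i\Psi(f_i)$. The preceding inequality gives $\|u\|^2/2\le b+\lambda m\epsilon/2$. The last exponent above is therefore at most
$$\sup_h\big[\langle\gamma,u\rangle-b-\|u\|^2/2\big]+\lambda m\epsilon/2.$$
By (G4), Lemma 1 and Proposition 7,

$$
\log\mathbb Ee^{\lambda mX_\pm/2}\le C_\alpha\lambda m\epsilon.
\tag{10}
$$

Since $\log(1/\delta)/m\le\epsilon^{1/\beta}=2\lambda\epsilon$, Markov's inequality completes the proof. $\blacksquare$

### 4.2 Consequences

**Corollary 9.** *For every hypothesis set, every non-negative loss and every $1<\alpha<\infty$,*
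$$\Delta_\infty(m)\le\Delta_\alpha(m)\le C_\alpha\Phi_\alpha\big(\max\{\Delta_\infty(m),m^{-1/2}\}\big).$$
*In particular, $\Delta_\alpha(m)\to0$ if and only if $\Delta_\infty(m)\to0$.*

*Proof.* Let $\rho$ be the maximum in the statement, and assume $\Phi_\alpha(\rho)\le1$, the other case being trivial. The proof of (10) applies with $\epsilon=\Phi_\alpha(\rho)$. Jensen's inequality gives $\mathbb EX_+\le C_\alpha\epsilon$, and we conclude by (9). $\blacksquare$

A bound relative to the range of each individual loss similarly yields a bound relative to its moment.

**Corollary 10.** *Let $\rho\ge m^{-1/2}$, and suppose that every finitely supported $D$ satisfies*
$$\mathbb E\sup_{h\in H}\frac{(\mathcal L(h)-\widehat{\mathcal L}_S(h))_+}{\|L(h,\cdot)\|_{L_\infty(D)}}\le\rho,$$
*with $0/0=0$. Let $\epsilon$ be as in Theorem 8. For every distribution, each of the following holds with probability at least $1-\delta$ for all $h\in H$:*
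$$
\mathcal L(h)-\widehat{\mathcal L}_S(h)\le C_\alpha\epsilon\,\mathcal L_\alpha(h)^{1/\alpha},\qquad\widehat{\mathcal L}_S(h)-\mathcal L(h)\le C_\alpha\epsilon\,\widehat{\mathcal L}_\alpha(h)^{1/\alpha}.
$$

*Proof.* The family $\{aL(h,\cdot)\colon a>0,\ h\in H\}$ has $\Delta_\infty(m)\le\rho$. Apply Theorem 8 to it with $B=1$, divide by $a$, and take the infimum over $a$ for each $h$. $\blacksquare$

The relative assumption is needed here. Let $A_1,A_2,\dots$ enumerate the finite unions of rational intervals in $[0,1]$, and take the losses $2^j(1+1_{A_j})$. Summing over $2^j\le B$ gives $\Delta_\infty(m)\le2/\sqrt m$. Under the uniform distribution, however, some $A_j$ of measure at least $1/2$ misses the sample, and its loss has relative deviation at least $1/4$. These losses are pointwise ordered, so their pseudo-dimension is one. The last corollary in the 2013 version of Cortes et al. should therefore be read with the VC-dimension of the level sets in place of the pseudo-dimension.

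We next give a version in terms of the worst-case Rademacher complexity of a real-valued hypothesis set,
$$\mathfrak R_m=\sup_{z_1,\dots,z_m}\frac1m\mathbb E\sup_{h\in H}\sum_i\sigma_ih(z_i).$$

**Corollary 11.** *Fix $B>0$. Let $L(h,z)=\psi_z(h(z))$, where each $\psi_z\ge0$ is locally Lipschitz and $|\psi_z'|\le\mu(\psi_z+B)$ almost everywhere. The conclusions of Theorem 8 hold for this $B$ with $\rho=\max\{2\mu\mathfrak R_m,m^{-1/2}\}$.*

*Proof.* For every $b>0$, the function $\min\{\psi_z+B,b\}$ is $\mu b$-Lipschitz. By symmetrization and contraction, the loss $L+B$ has $\Delta_\infty(m)\le2\mu\mathfrak R_m$. Apply Theorem 8 to $L+B$ and use $(L+B)^\alpha\le2^\alpha(L^\alpha+B^\alpha)$. $\blacksquare$

The exponential loss $e^{-yh(x)}$ with $y=\pm1$ has $\mu=1$. So does an importance-weighted loss $a(z)e^{h(z)}$ with a learned log-weight $h$ and any $a\ge0$. For $\alpha>2$ and $\mathcal L_\alpha(h)\le B^\alpha$, the complexity term is then of order $B(\mathfrak R_m+m^{-1/2})\log^*m$, with no factor $e^{\|h\|_\infty}$. The squared loss has $\mu=B^{-1/2}$. It gives a term of order $(\sqrt B\,\mathfrak R_m+Bm^{-1/2})\log^*m$, with no bound on the labels.

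## 5. Lower bounds

We now show that Corollary 9 cannot be improved for any $\alpha$, across the range of rates $\rho=\sqrt{k/m}$.

The *$k$-fold sum* of a learning problem consists of $k$ disjoint copies of its domain, with a hypothesis chosen separately on each copy. Suppose that the original problem satisfies

$$
\mathbb E\sup_{h\colon\max_iL(h,z_i)\le B}\ \sum_{i=1}^n\sigma_iL(h,z_i)\le C_0B\sqrt n
\tag{11}
$$

for all $n$, all samples and all $B$ for which the supremum is over a non-empty set. By symmetrization and the Cauchy–Schwarz inequality, its $k$-fold sum has $\Delta_\infty(m)\le2C_0\sqrt{k/m}$. Our hypothesis sets are countable, so this estimate also covers distributions with infinite support. In the lower bounds, each copy has probability $1/k$.

### 5.1 Moments of order $1<\alpha\le2$

**Theorem 12.** *Let $1<\alpha\le2$. For all integers $k\ge1$ and $m\ge Ck$, there is a learning problem with*
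$$\Delta_\infty(m)\le4\sqrt{k/m}\qquad\text{and}\qquad\Delta_\alpha(m)\ge c_\alpha\Phi_\alpha\big(\sqrt{k/m}\big).$$

*Proof.* The domain is a finite union of finite blocks, each with a prescribed height. A hypothesis selects one point in each block. Its loss equals the height of the block at that point and vanishes on the rest of the block. The blocks are equally likely, and the distribution is uniform within each block.

We use either one block or blocks whose heights are distinct powers of two. In (11), a block of height greater than $B$ contributes zero. Any other block contributes at most its height times $\sqrt n$, because the largest sum of signs at one point is at most the Euclidean norm of all these sums. Thus (11) holds with $C_0=2$. Take the $k$-fold sum and put $u=m/k$.

For $\alpha<2$, use one block with $N=\lfloor u/\log u\rfloor$ points and height $N^{1/\alpha}$. Every hypothesis has $\mathcal L_\alpha=1$. Lemma 15, applied in each copy with $p=1/(kN)$, gives
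$$
\Delta_\alpha(m)\ge\frac{kN^{1/\alpha}}6\sqrt{\frac{\log N}{kNm}}\ge c_\alpha\Big(\frac{\log u}u\Big)^{1-1/\alpha}.
$$

For $\alpha=2$, let $K=\lfloor(\log u)/6\rfloor$. For $K<j\le2K$, use a block with $4^j$ points and height $2^j$. Every hypothesis has $\mathcal L_2=1$. For large $u$, Lemma 15 applies to each block with $p=1/(kK4^j)$. Each of the $kK$ blocks contributes at least
$$\frac{2^j}6\sqrt{\frac{j\log4}{kK4^jm}}\ge\frac1{6\sqrt{km}}.$$
Hence $\Delta_2(m)\ge\frac K6\sqrt{k/m}$. $\blacksquare$

### 5.2 Moments of order $\alpha>2$

The next example superposes about $\log^*m$ levels of detail, each causing a deviation of order $m^{-1/2}$. Each level is also encoded in the positions of rare, large values of the loss. These values have little effect on the moments. A sample rich enough to exploit a finer level, however, meets the large values of almost all choices at the coarser levels. A constraint on the range then excludes those choices.

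**Theorem 13.** *For every integer $k\ge1$, there are a learning problem and a distribution $D$ such that:*

1. *$\Delta_\infty(m)\le C\sqrt{k/m}$ for all $m$;*
2. *$\mathcal L_\alpha(h)^{1/\alpha}\le C\sqrt\alpha$ for all $h$ and all $\alpha\ge1$;*
3. *$\mathbb E\sup_h[\mathcal L(h)-\widehat{\mathcal L}_S(h)]\ge c\sqrt{k/m}\,\log^*(m/k)$ for all $m\ge2^{10}k$.*

*In particular, $\Delta_\alpha(m)\ge c_\alpha\Phi_\alpha(\sqrt{k/m})$ for every $2<\alpha<\infty$ and $m\ge2^{10}k$.*

*Proof.* Define $n_1=2^{10}$ and
$$b_j=n_j/4^j,\qquad q_j=2^{b_j},\qquad n_{j+1}=n_jq_j^2,\qquad r_j=4^{j+1}.$$
The $b_j$ are integers, with $b_1=256$ and $b_{j+1}\ge2^{b_j}$. Also, $n_{j+1}\le2^{n_j}$.

Let $X_1$ be a set of size $n_1$, and let $X_{j+1}$ be the plane $\mathbb F_{q_j}^2$. The domain is $\prod_{j\ge1}X_j$, with the product of the uniform distributions. The set $U_j=X_1\times\dots\times X_j$ has $n_j$ elements, which we call the cells of level $j$.

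*The encoding.* We assign to each $\xi\in\{0,1\}^{U_j}$ lines $Y_{j,1}(\xi),\dots,Y_{j,r_j}(\xi)$ in $X_{j+1}$, with the following property.

> (∗) If $W\subset X_{j+1}$ has density at least $4^{-j-1}$, then fewer than $q_j^2$ functions $\xi$ have all their lines disjoint from $W$.

To see that this is possible, write $q=q_j$ and suppose that $N$ distinct lines miss such a set $W$. Two lines share at most one point. The number of these lines through a uniform point therefore has mean $N/q$ and variance at most $N/q$. Chebyshev's inequality gives $4^{-j-1}\le q/N$, so $N\le4^{j+1}q\le q^{3/2}$.

Choose all the lines independently and uniformly among the $q^2$ non-vertical lines. For fixed $W$ and $\xi$, the probability that all the lines of $\xi$ miss $W$ is at most $q^{-r_j/2}=2^{-2n_j}$. A union bound over $W$ and over sets of $q^2$ functions shows that (∗) fails with probability at most $2^{q^2}2^{n_jq^2}2^{-2n_jq^2}<1$.

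*The losses.* A hypothesis is a finite sequence $h=(\xi_1,\dots,\xi_J)$ with $\xi_j\in\{0,1\}^{U_j}$. Its loss is
$$
L(h,x)=1+\sum_{j\le J}\frac{\xi_j(x_1,\dots,x_j)}{\sqrt{n_j}}+\sum_{j\le J}\sum_{i=1}^{r_j}2^{r_j+i}\,1_{x_{j+1}\in Y_{j,i}(\xi_j)}.
$$
The problem in the statement is the $k$-fold sum of this one.

*Proof of 1.* We verify (11). Necessarily $B\ge1$, and the constant term contributes zero in expectation.

The weights $2^{r_j+i}$ are distinct powers of two. For an admissible hypothesis, the terms with weight greater than $B$ vanish on the sample. The remaining weights sum to at most $2B$. Lines have VC-dimension two, so their expected maximal sum of signs is at most $C\sqrt n$ by Dudley's entropy bound. All the line terms together thus contribute at most $CB\sqrt n$.

Let $R_j$ be the expected supremum in (11) for the term $\xi_j/\sqrt{n_j}$ alone, with $\xi_j=0$ when $j>J$. Let $\theta_j$ be the fraction of the cells of level $j$ met by the sample. The sequence $\theta_j$ is non-increasing. Summing over the occupied cells and using the Cauchy–Schwarz inequality gives $R_j\le\sqrt{\theta_jn}$. We distinguish three kinds of levels.

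- At most $B$ levels satisfy $2^{r_j}<B$. They contribute at most $B\sqrt n$.
- Let $j_1<j_2<\cdots$ be the levels with $\theta_{j+1}<4^{-j-1}$. Then $\theta_{j_{i+1}}\le\theta_{j_i+1}<4^{-j_i}$, so these levels contribute at most $2\sqrt n$.
- At any other level $j$, all the line weights exceed $B$, and the $(j+1)$th coordinates of the sample form a set of density at least $\theta_{j+1}\ge4^{-j-1}$. By (∗), $\xi_j$ takes at most $q_j^2$ values among admissible hypotheses. The maximal inequality for finite classes gives $R_j\le\sqrt{2n\log(q_j^2)/n_j}\le2^{1-j}\sqrt n$.

Hence $\sum_jR_j\le CB\sqrt n$, which proves (11).

*Proof of 2.* The indicator of a line in $X_{j+1}$ has $L_\alpha$ norm $q_j^{-1/\alpha}\le\sqrt{\alpha/\log q_j}$. Both $\sum_jn_j^{-1/2}$ and $\sum_j2^{2r_j+1}/\sqrt{b_j}$ converge, since $b_j\ge\tau_j$. The triangle inequality gives the claim.

*Proof of 3.* Let $J$ be the largest index with $kn_J\le m$. Since $n_j\le\tau_{j+3}$, we have $\log^*(m/k)\le J+4\le5J$.

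In the $k$-fold sum, a cell of level $j\le J$ has probability $p=1/(kn_j)\ge1/m$. In each copy, let $\xi_j$ be the indicator of the cells whose empirical frequency $\widehat p$ is below $p$. The second and fourth moments of the binomial distribution give, as in Lemma 1,
$$\mathbb E(p-\widehat p)_+=\tfrac12\mathbb E|p-\widehat p|\ge c\sqrt{p/m}.$$
The term $\xi_j/\sqrt{n_j}$ therefore contributes at least $c\,k\sqrt{n_j}\sqrt{p/m}=c\sqrt{k/m}$ to the expected deviation.

The lines selected at level $j$ depend only on the copy indices and the first $j$ coordinates of the sample. The $(j+1)$th coordinates are uniform and independent of these, and every line has density $1/q_j$. The line terms thus have expected deviation zero. Summing over $j\le J$ completes the proof. $\blacksquare$

## 6. Conclusion

For non-negative losses, distribution-free convergence of the uniform deviation under a moment bound is equivalent to the same property under a bound on the range. The function $\Phi_\alpha$ gives the worst-case change in the rate, up to constants, although particular families can do better. With a second moment the loss is one logarithm, and with any higher moment it is an iterated logarithm. A family of unbounded losses can therefore be analyzed through its bounded instances on finitely supported distributions.

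## References

N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021. arXiv:2107.08444.

Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10, 2016. arXiv:1411.5571.

S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

C. Cortes, S. Greenberg and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. arXiv:1310.5796, 2013.

C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. In *NIPS*, 2010.

C. Cortes, M. Mohri and A. T. Suresh. Relative deviation margin bounds. In *ICML*, 2021. arXiv:2006.14950.

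H. Eshima, A. R. Esposito and A. Paudice. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103, 2026.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 2006.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 2015.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

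N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## Appendix A. Lemmas used in Sections 3 and 5

The first lemma is the disambiguation bound of Alon et al. (2021). We include their argument to record the dependence on $n/\nu$.

**Lemma 14.** *Let a family of pairs $A\subset A'\subset[n]$ have dimension at most $\nu$, where $\nu\ge1$. There are at most $\exp(6\nu\ell(n/\nu)^2)$ sets such that every pair satisfies $A\subset W\subset A'$ for one of these sets $W$.*

*Proof.* The *strength* of a family is the number of sets it shatters. For a family $\mathcal P$ and a point $x$, let $\mathcal P_1$ consist of the pairs with $x\in A$, and $\mathcal P_0$ of those with $x\notin A'$. Neither subfamily shatters a set containing $x$. If both shatter $J$, then $\mathcal P$ shatters $J\cup\{x\}$. Their strengths therefore sum to at most that of $\mathcal P$.

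Fix a target pair and process the points in order, starting with the whole family. At $x$, let $\mathcal P_b$ be the stronger subfamily, with a fixed rule for ties. If the target lies in $\mathcal P_{1-b}$, record $x$, label it $1-b$, and replace the current family by $\mathcal P_{1-b}$. Otherwise, label $x$ by $b$ and keep the family.

The set $W$ of points labeled one satisfies $A\subset W\subset A'$, and it is determined by the recorded points. The strength is initially at most $\exp(2\nu\ell(n/\nu))$, remains positive, and is at least halved by each record. There are thus at most $3\nu\ell(n/\nu)$ records. Counting subsets of that size proves the lemma. $\blacksquare$

**Lemma 15.** *Consider $N\ge e^{27}$ disjoint events of probability $p$, with empirical frequencies $\widehat p_1,\dots,\widehat p_N$ in a sample of size $m$. If $mp\ge\log N$, then*
$$\mathbb E\max_j(p-\widehat p_j)\ge\frac16\sqrt{\frac{p\log N}m}.$$

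*Proof.* The reverse Chernoff bound of Klein and Young (2015) states that $\Pr[\widehat p_j\le(1-\eta)p]\ge e^{-9\eta^2mp}$ whenever $0<p,\eta\le1/2$ and $\eta^2mp\ge3$. With $\eta=\frac13\sqrt{\log N/(mp)}$, this probability is at least $1/N$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The maximum is therefore at least $\eta p$ with probability at least $1-(1-1/N)^N\ge1-1/e$. Its negative part is at most $|p-N^{-1}\sum_j\widehat p_j|$, whose expectation is at most $\sqrt{p/(Nm)}$. The expected maximum is thus at least $(1-1/e)\eta p-\sqrt{p/(Nm)}$, which gives the stated bound. $\blacksquare$
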